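# Blind Cached Status Updates in Memoryless Gossiping Networks: Tight Approximation Factors for Version Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an aggregator that caches the updates of an energy harvesting sensor and sends its cached version, without error, to one node of a gossiping network in each slot. Source changes and energy arrivals are Bernoulli, and ages are not truncated. The active gossip links may have any joint distribution, provided that they are i.i.d. across slots and are neither controlled nor foreseen by the aggregator. We ask how much the aggregator gains by observing the nodes when it decides when to sample and whom to serve. For every fully informed policy, we show that drawing the recipients independently from a fixed distribution gives each node at most twice its average Version Age of Information, plus a constant that does not depend on the network. A second blind rule, which restarts when the cache changes, needs no additive term beyond the suboptimality of the sampling policy used with it. Its factor is at most 28, and it tends to 4 when source changes are rare relative to the network size. Service rules with essentially these guarantees for the network average can be computed in randomized polynomial time. The factors 2 and 4 are optimal in their regimes: approximating the minimum age within any smaller factor is NP-hard.

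## I. Introduction

A monitoring system with many receivers can rarely update all of them directly. It updates a few and relies on gossip to reach the rest. The Age of Information (AoI) [1] measures the resulting staleness in units of time. Version AoI [2] measures it by the number of source changes that a receiver has missed.

Delfani and Pappas [3] formulated the control of Version AoI in such a system as a Markov Decision Process (MDP). Their system consists of an energy harvesting sensor, a caching aggregator and a ring of gossiping nodes. Although the state contains the age of every node, they showed that the optimal sampling decision needs only the battery level and the age of the cache. This conclusion is valuable because the state space is exponentially large, and because tracking gossip requires constant feedback from the nodes.

In that model, however, the node to be served is drawn at random from a given distribution. The decision for which the node ages matter most is therefore absent. An aggregator that chooses its recipient can steer updates toward the regions that gossip has missed, and exact independence from the node ages can no longer be expected.

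In this work, we give the aggregator that choice, together with full knowledge of the past. We prove that, on every topology, this improves on well-chosen random service by at most a factor of two and an additive constant. We also prove that two is the limit of efficient approximation.

### A. Related Works

For fixed Poisson update rates, Yates [2] expressed the average age in a gossiping network through a recursion over sets of nodes. Maranzatto and Michelen [4] identified the dual process as first passage percolation. We use a slotted form of this duality. On a line of relays, Version AoI splits into a first-hop term and a relaying term [5], and Proposition 1(a) below is an analogue of that decomposition. These works do not treat the choice of recipients by feedback.

Hasan and Arafa studied that choice for two gossiping receivers [6] and for a fully connected network [7]. Their models have sampling and transmission costs. They prove structural properties of optimal policies and compute the policies by value iteration. Li and Duan [8] studied sequential seeding with deterministic flooding over a finite horizon. They proved that exact AoI minimization is NP-hard and gave approximation algorithms for that setting.

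Without gossip, stationary randomized scheduling is known to be within a factor of two of the optimal AoI. This holds for broadcast networks [9], under interference constraints [10], and for correlated sources [11]. The lower bounds rest on the fact that the scheduling frequencies determine the rate at which each age is reset. With gossip, packets arrive already stale, along competing paths, after delays that an informed scheduler can react to. We are not aware of an earlier constant-factor guarantee against informed schedulers on general gossip topologies. The value of feedback has also been studied for influence maximization [12], where the objective is the final size of a single cascade.

Two of our tools come from min sum set cover. The averaging in Lemma 3(b) is the rounding kernel of Bansal, Batra, Farhadi and Tetali [13]. Our contribution there is to show that its factor of four survives random multi-hop spreading and comparison with a feedback policy. Our hardness proof adapts the construction of Feige, Lovász and Tetali [14], who obtained thresholds of two and four for covering problems. It starts from Feige's gap theorem [15], in the form given in [16].

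### B. Contributions

Let $K$ be the number of nodes and $p$ the probability of a source change in a slot. The following results hold for the memoryless gossip model of Section II, for every battery size and harvesting rate.

- We bound the age distribution under any policy in terms of the mean delay of random service with the same frequencies. This gives, for all nodes simultaneously, a factor of two up to an additive constant (Theorem 1).
- We construct a blind service rule with factor 28 for all parameters, and factor $4+o(1)$ as $pK\to0$. Its only additive loss is that of the sampling policy in the single-sensor problem (Theorem 2).
- We compute both kinds of service rules, for the network average, by convex optimization in randomized polynomial time (Theorem 3).
- We show that, for approximating the optimal cost, improving either the factor two or the factor four is NP-hard (Theorem 4).

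## II. System Model and Problem Formulation

Time is slotted, $t=0,1,\dots$. The system has a sensor S, an aggregator C, and destination nodes $1,\dots,K$. It is driven by three independent i.i.d. sequences.

- *Source changes:* $z(t)\in\{0,1\}$ has mean $p\in(0,1]$.
- *Energy arrivals:* $e(t)\in\{0,1\}$ has mean $\beta\in(0,1]$. The battery holds $B\ge1$ units.
- *Gossip:* $G(t)$ is a random directed graph on the nodes, with an arbitrary distribution. If $(i,k)\in G(t)$, node $i$ sends to node $k$ the version that it held at the start of slot $t$.

The ring of [3] is the case in which each link $(k-1,k)$ is present independently with probability $\lambda_k$. Push and pull gossip, lossy gossip links and flooding are also included.

For a nonempty set $S$ of nodes, let $\Gamma_t(S)$ consist of $S$ and all its in-neighbors in $G(t)$. We write $S'$ for a random set distributed as $\Gamma_t(S)$. For a probability vector $q$ on the nodes, $q(S)=\sum_{k\in S}q_k$. The uniform vector is denoted by $u$.

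### A. MDP Formulation

- **States:** The state consists of the battery level $b(t)$, the Version AoI $\Delta_C(t)$ of the cache, and the Version AoI $\Delta_k(t)$ of each node. All ages start at zero and are not truncated. We put $\Delta_S=\min_{k\in S}\Delta_k$.
- **Actions:** C chooses a sampling action $a(t)\in\{0,1\}$ with $a(t)\le b(t)$, and a recipient $r(t)$. The packet sent has Version AoI $c(t)=(1-a(t))\Delta_C(t)$. Serving a node never increases an age, so we omit idling.
- **Transitions:** We have $b(t+1)=\min\{B,b(t)-a(t)+e(t)\}$, $\Delta_C(t+1)=c(t)+z(t)$, and
$$
\Delta_k(t+1)=z(t)+\begin{cases}c(t),& r(t)=k,\\ \Delta_{\Gamma_t(\{k\})}(t),&\text{otherwise.}\end{cases}\tag{1}
$$
- **Cost:** For a policy $\pi$,
$$
J_k(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E[\Delta_k(t)],\qquad J(\pi)=\frac1K\sum_kJ_k(\pi),\qquad J^*=\inf_\pi J(\pi).
$$

A policy may be randomized and may use the entire history of the three driving sequences before slot $t$. In particular, it knows all current ages.

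### B. Blind Policies

A *sampler* $\sigma$ chooses $a(t)$ using only past source changes, past energy arrivals and private randomness. Define
$$
\bar c(\sigma)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E[c(t)],\qquad c^*=\inf_\sigma\bar c(\sigma).
$$
Minimizing $\bar c$ is a single-sensor problem with state $(b,\Delta_C)$, in which the network plays no part.

The *greedy* sampler samples whenever $b(t)\ge1$. It has $c(t)=0$ after each energy arrival, so $E[c(t)]\le(1-\beta)(E[c(t-1)]+p)$. Hence, under the greedy sampler,
$$
E[c(t)]\le p(1-\beta)/\beta\quad\text{for all }t.\tag{2}
$$

A *blind policy* combines a sampler with a service rule that observes neither the nodes nor the gossip. We use two such rules.

**Definition.** *The stationary rule $q$ draws the recipients independently from $q$.*

This is the service mechanism of [3], with a request served in every slot.

**Definition.** *A refresh is a slot with $a(t)=1$ and $\Delta_C(t)>0$. Let $\mathbf y=(y_1,y_2,\dots)$ be a sequence of probability vectors and let $0<\alpha<1$. Under the restart rule $(\mathbf y,q,\alpha)$, each slot is independently a background slot with probability $\alpha$, and a foreground slot otherwise. Background slots draw the recipient from $q$. The $i$-th foreground slot at or after the latest refresh (or time zero, if there has been none) draws it from $y_i$.*

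### C. Delivery Probabilities

Consider one packet, initially held by no node. In its $t$-th slot, C sends it to a node drawn from $y_t$, while it also spreads by gossip. Let $\psi_t(S)$ be the probability that no node of $S$ holds it after $t$ slots. Then
$$
\psi_0(S)=1,\qquad\psi_t(S)=(1-y_t(S))\,E[\psi_{t-1}(S')].\tag{3}
$$
The mean delivery time is $d_S(\mathbf y)=\sum_{t\ge0}\psi_t(S)$. We write $d_S(q)$ when every $y_t=q$, and we abbreviate $\{k\}$ to $k$. If $d_S(q)$ is finite, summing (3) gives
$$
d_S(q)=1+(1-q(S))\,E[d_{S'}(q)],\qquad 1\le d_{S'}(q)\le d_S(q).\tag{4}
$$

For computation we use the upper bound $\hat\psi_t\ge\psi_t$ defined by
$$
\hat\psi_0(S)=1,\qquad\hat\psi_t(S)=\frac{E[\hat\psi_{t-1}(S')]}{1+y_t(S)},\qquad\hat d_S(\mathbf y)=\sum_{t\ge0}\hat\psi_t(S).\tag{5}
$$
By induction, $\psi_t(S)$ and $\hat\psi_t(S)$ are nonincreasing in $S$, and hence also in $t$. Moreover, $\hat d_k(u)\le\sum_t(1+1/K)^{-t}=K+1$.

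For a restart rule, put
$$
\rho=\frac{p}{1-\alpha+\alpha p},\qquad h_k(\mathbf y)=\rho\sum_{t\ge0}(1-\rho)^t\psi_t(k)\le\min\Big\{1,\frac{p\,d_k(\mathbf y)}{1-\alpha}\Big\}.\tag{6}
$$
Define $\hat h_k$ in the same way from $\hat\psi$. It satisfies the same bound with $\hat d_k$ in place of $d_k$.

## III. Analytical Results

Let $\tau_n$ be the first slot in which C transmits version $n$ or a later one. Let $\tau_n+D_S(n)$ be the first slot at whose start some node of $S$ holds such a version. Counting the versions that C has but node $k$ lacks gives
$$
\Delta_k(t)=c(t)+\#\{n\ge1:\tau_n\le t<\tau_n+D_k(n)\}.\tag{7}
$$

**Proposition 1.** *For every sampler $\sigma$ and every node $k$:*

*(a) the stationary rule $q$ gives $J_k\le\bar c(\sigma)+p\,d_k(q)$;*

*(b) the restart rule $(\mathbf y,q,\alpha)$ gives $J_k\le\bar c(\sigma)+h_k(\mathbf y)\big(1+p\,d_k(q)/\alpha\big)$.*

*Proof:* See Appendix A. ∎

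The next lemma is the key step. It shows that the *mean* delay of random service limits the *distribution* of the age under every policy with the same service frequencies. Let $Y_S(t)=\Delta_S(t+1)-z(t)$ be the age of $S$ after the transmissions of slot $t$.

**Lemma 1.** *Fix any policy. Suppose that, along a sequence of horizons $T\to\infty$, the limits*
$$
q_k=\lim\frac1T\sum_{t<T}P[r(t)=k],\qquad F_j(S)=\lim\frac1T\sum_{t<T}P[Y_S(t)\le j]
$$
*exist for all $k$, $S$ and integers $j\ge0$. Then, with $1/\infty=0$,*
$$
F_j(S)\le\frac{j+1}{p\,d_S(q)}.\tag{8}
$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *For every policy $\pi$ there is a probability vector $q$ such that*
$$
p\,d_k(q)\le2J_k(\pi)+1-2p\quad\text{for all }k.\tag{9}
$$
*Consequently, the stationary rule $q$ with any sampler $\sigma$ gives*
$$
J_k\le2J_k(\pi)+1-2p+\bar c(\sigma)\quad\text{for all }k.\tag{10}
$$

*Proof:* A diagonal argument gives horizons along which the limits in Lemma 1 exist. Put $w=p\,d_k(q)$. By Fatou's lemma and (8),
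$$
J_k(\pi)\ge p+\sum_{j\ge0}(1-F_j(k))\ge p+\sum_{i\ge1}\Big(1-\frac iw\Big)^+\ge p+\frac{w-1}2 .
$$
The last step holds because the trapezoidal rule overestimates the integral $w/2$ of the convex function $(1-x/w)^+$ over $x\ge0$. If $w=\infty$, the sum diverges. This proves (9), and Proposition 1(a) gives (10). ∎

With the greedy sampler, the additive term in (10) is less than $1+p/\beta$ on every network. For ordinary AoI without an energy limit, that is, $p=\beta=1$, the bound reads $J_k\le2J_k(\pi)-1$.

When source changes are rare, ages can be much smaller than one, and the additive term dominates. Stationary rules can then lose an unbounded factor (Section IV-B). To treat this regime, we look at a policy from the moment at which a typical version enters the cache.

**Definition.** *A profile consists of probability vectors $x_1,x_2,\dots$ and numbers $\phi_s(S)\in[0,1]$ that are nondecreasing in $s$ and in $S$, with $\phi_0=0$ and*
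$$
\phi_s(S)\le x_s(S)+E[\phi_{s-1}(S')],\qquad s\ge1.\tag{11}
$$

**Lemma 2.** *Suppose that $J_k(\pi)$ is finite for some $k$. Then there is a profile such that*
$$
c^*+p\sum_{s\ge0}(1-\phi_s(k))\le J_k(\pi)\quad\text{for all }k.\tag{12}
$$
*Moreover, $\phi_s(S)=\lim\frac1m\sum_{n\le m}P[D_S(n)\le s]$ along a common sequence $m\to\infty$.*

*Proof:* See Appendix C. ∎

**Lemma 3.** *(a) For every $q$ and $S$, $\hat d_S(q)\le d_S(q)+1$.*

*(b) Given a profile, let $y_{2s-1}=y_{2s}=(x_1+\dots+x_s)/s$. Then, for every $S$,*
$$
\hat d_S(\mathbf y)\le4\sum_{s\ge0}(1-\phi_s(S)).
$$

*Proof:* See Appendix D. ∎

**Theorem 2.** *Consider either of the following cases:*

*(i) $p$ and $K$ are arbitrary, $\alpha=1/2$ and $\gamma=28$;*

*(ii) $0<\alpha<1$, $p(K+1)\le\alpha^2$ and $\gamma=4(1+\alpha)/(1-\alpha)$.*

*For every policy $\pi$ there is a restart rule $(\mathbf y,q,\alpha)$ that, with any sampler $\sigma$, gives*
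$$
J_k\le\gamma J_k(\pi)+\big(\bar c(\sigma)-c^*\big)\quad\text{for all }k.
$$

*Proof:* Only nodes with finite $J_k(\pi)$ need to be considered. By Proposition 1(b), it is enough to find $\mathbf y$ and $q$ with
$$
\hat h_k(\mathbf y)\big(1+p\,\hat d_k(q)/\alpha\big)\le\gamma J_k(\pi)-c^*.\tag{13}
$$
Put $\ell_k=J_k(\pi)-c^*$, and take $\mathbf y$ from Lemmas 2 and 3(b). Then $p\,\hat d_k(\mathbf y)\le4\ell_k$, so (6) gives $\hat h_k\le\min\{1,4\ell_k/(1-\alpha)\}$.

In case (i), take $q$ from Theorem 1. Lemma 3(a) gives $p\,\hat d_k(q)\le2J_k(\pi)+1$. The left side of (13) is therefore at most
$$
\min\{1,8\ell_k\}\,(3+4J_k(\pi))\le24\ell_k+4J_k(\pi)\le28J_k(\pi)-c^*.
$$

In case (ii), take $q=u$. Then $p\,\hat d_k(q)/\alpha\le\alpha$, and the left side of (13) is at most $\gamma\ell_k\le\gamma J_k(\pi)-c^*$. ∎

The rules above were built from the policy with which they compete. The next theorem finds good rules without solving the MDP.

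**Theorem 3.** *Suppose that independent samples of $G(t)$ can be drawn, and let $p$, $\alpha$ and $\varepsilon>0$ be rational. There are randomized algorithms, polynomial in $K$, $1/\varepsilon$ and the input length, that return a service rule and a number $U$. With probability at least $0.99$, the rule gives $J\le\bar c(\sigma)+U$ with every sampler $\sigma$, and:*

*(a) for the first algorithm, the rule is stationary and $U\le2J^*+1$;*

*(b) for the second, in either case of Theorem 2, the rule is a restart rule and $U\le(1+\varepsilon)(\gamma J^*-c^*)$.*

*Proof:* See Appendix E. ∎

By (2), $U+p/\beta$ is an upper bound on $J^*$. It is at most $2J^*+1+p/\beta$ in (a), and at most $(1+\varepsilon)\gamma J^*+p/\beta$ in (b). The leading factors two and four cannot be lowered, even if larger additive terms are allowed.

**Theorem 4.** *Fix $\beta$, $B$, $\varepsilon\in(0,1)$ and $M\ge0$. Each of the following tasks is NP-hard, even when $G(t)$ is a fixed directed bipartite graph:*

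*(a) for any fixed $p$, computing a number in $[J^*,(2-\varepsilon)J^*+M]$;*

*(b) for any fixed $\alpha\in(0,1)$, with $p$ part of the input and $p(K+1)\le\alpha^2$, computing a number in $[J^*,(4-\varepsilon)J^*+Mp]$.*

*Proof:* See Appendix F. ∎

Theorem 4 concerns the value $J^*$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it excludes a better factor for every polynomial-time design method whose policies have efficiently estimable cost, whether or not those policies observe the nodes.

## IV. Examples

### A. Equality in Theorem 1

Take $p=\beta=1$, the greedy sampler and no gossip. Round-robin service gives $J=(K+1)/2$. The stationary rule $q$ gives $J_k=1/q_k$, whose average is at least $K$, with equality for $q=u$. Thus (10) is attained for every $K$.

### B. The Need for Restarts

Take $\beta=1$ and $m$ disjoint stars, each center sending to its leaves in every slot. Let star $i$ contain the fraction $w_i=i^{-2}/\zeta$ of the nodes, where $\zeta=\sum_{i\le m}i^{-2}<2$. Write $H_m=\sum_{i\le m}1/i$.

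A stationary rule that gives total probability $Q_i$ to star $i$ has mean delay at least $1/Q_i$ there. By Lemma 2 and the Cauchy–Schwarz inequality, it has
$$
J\ge p\sum_iw_i/Q_i\ge pH_m^2/\zeta .
$$
A restart rule that serves the centers in order has $d_k(\mathbf y)\le i+1$ on star $i$. With the greedy sampler, $q=u$ and $\alpha=\sqrt{p(K+1)}$, Proposition 1(b) gives $J\le(1+o(1))\,p\,(H_m/\zeta+1)$ as $p\to0$. The ratio of the two costs is unbounded in $m$.

### C. Symmetric Networks and the Ring

Suppose that the law of $G(t)$ is invariant under a transitive group of node permutations. The function $\sum_k\hat d_k(q)$ is then invariant, and it is convex (Appendix E). It is therefore minimized at $u$. By (9) and Lemma 3(a),
$$
p\,d_k(u)\le2J^*+1-p .
$$
On such networks, for fixed $p$ and $\beta$, no informed aggregator improves the order of growth in $K$ achieved by uniform service.

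For the ring of [3] with all $\lambda_k=\lambda>0$, applying $i$ gossip steps to a singleton gives an arc of size $\min\{K,1+\mathrm{Bin}(i,\lambda)\}$. Under uniform service, (3) and the law of large numbers give $\psi_{\lfloor x\sqrt K\rfloor}(k)\to e^{-\lambda x^2/2}$. Fatou's lemma then yields a bound valid for all policies:
$$
\liminf_{K\to\infty}\frac{J^*}{\sqrt K}\ge\frac p2\int_0^\infty e^{-\lambda x^2/2}dx>\frac{0.62\,p}{\sqrt\lambda}.
$$

## V. Conclusion

An aggregator that chooses its recipients can ignore the node ages at a bounded price in every memoryless gossiping network. Random service with a suitable distribution is within a factor of two of the informed optimum, up to a network-independent constant. A restart rule gives a multiplicative guarantee, up to the loss of the sampler, that tends to four as $pK\to0$. Both factors match NP-hardness bounds.

Two questions remain open. We have not determined the best multiplicative factor valid for all $p$ and $K$, for which our bounds are 4 and 28. Also, our tightness results concern stationary rules and efficient computation, so unrestricted blind policies may come closer to the optimum.

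## Appendix A: Proof of Proposition 1

The expected number of versions with $\tau_n<T$ is at most $pT$. Summing (7) over $t<T$ therefore shows that
$$
E[D_k(n)\mid\tau_n]\le\bar D\ \text{ on }\{\tau_n<\infty\}\text{ for all }n\quad\Longrightarrow\quad J_k\le\bar c(\sigma)+p\bar D .
$$
At the start of slot $\tau_n$, no node holds version $n$ or a later one. Every transmission of C from that slot onward carries such a version. The sampler is independent of the gossip and of the coins of the service rule.

*(a)* The spread of versions at least $n$ follows (3) with $y_t=q$. Thus we may take $\bar D=d_k(q)$.

*(b)* Condition on $\tau_n$. Let $\tau_n+N-1$ be the first slot at or after $\tau_n$ in which the source changes. Then $P[N>i]=(1-p)^i$, and there is no refresh in slots $\tau_n+1,\dots,\tau_n+N-1$.

During the first $N$ slots, discard all transmissions and gossip of background slots. This can only delay delivery. Given $N$, the probability that $k$ is then uninformed after $i\le N$ slots is
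$$
\epsilon_i=E\big[\psi_{\mathrm{Bin}(i,1-\alpha)}(k)\big],
$$
which is nonincreasing in $i$.

Each slot has a source change with probability $p$, and is a foreground slot without a change with probability $(1-p)(1-\alpha)$. Hence the number of foreground slots among the first $N-1$ equals $t$ with probability $\rho(1-\rho)^t$. It follows that $E[\epsilon_{N-1}]=h_k$, and
$$
E[\min\{D_k(n),N\}]\le\sum_{i\ge0}(1-p)^i\epsilon_i=\frac{h_k}p,\qquad P[D_k(n)>N]\le E[\epsilon_N]\le h_k .
$$

If $k$ is still uninformed after $N$ slots, count only the subsequent background slots. They are independent of the past, and on average $d_k(q)$ of them suffice for delivery. By Wald's identity, the remaining time has mean at most $d_k(q)/\alpha$. Thus we may take $\bar D=h_k/p+h_kd_k(q)/\alpha$. ∎

## Appendix B: Proof of Lemma 1

*Step 1: an inequality valid for every policy.* By (1), $Y_S(t)\le j$ implies that $r(t)\in S$ or $\Delta_{\Gamma_t(S)}(t)\le j$. The graph $G(t)$ is independent of the state and actions in slot $t$. Therefore
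$$
P[Y_S(t)\le j]\le\sum_AP[S'=A]\,\min\big\{1,\ P[r(t)\in S]+P[\Delta_A(t)\le j]\big\}.
$$
For $t\ge1$, we have $\Delta_A(t)=Y_A(t-1)+z(t-1)$, and the two summands are independent. Average over $t$, use the concavity of $\min\{1,\cdot\}$, and pass to the limit. With $F_{-1}=0$, this gives
$$
F_j(S)\le E\big[\min\{1,\ q(S)+(1-p)F_j(S')+pF_{j-1}(S')\}\big].\tag{14}
$$

*Step 2: a supersolution.* Write $d_S=d_S(q)$ and $\Phi_j(S)=(j+1)/(p\,d_S)$, so that $\Phi_{-1}=0$. We claim that, for $j\ge0$,
$$
E\big[\min\{1,\ q(S)+(1-p)\Phi_j(S')+p\Phi_{j-1}(S')\}\big]\le\Phi_j(S).\tag{15}
$$

Suppose first that $d_S<\infty$. Put $v=(j+1)/p-1$, so that
$$
(1-p)\Phi_j(S')+p\Phi_{j-1}(S')=v/d_{S'}.
$$
The minimum of two numbers is at most any convex combination of them. Using the weight $d_{S'}/d_S\in(0,1]$, we get
$$
\min\Big\{1,\ q(S)+\frac v{d_{S'}}\Big\}\le1-\frac{d_{S'}}{d_S}+\frac{d_{S'}}{d_S}\Big(q(S)+\frac v{d_{S'}}\Big)=1+\frac{v-(1-q(S))d_{S'}}{d_S}.
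$$
By (4), the expectation of the right side is $(v+1)/d_S=\Phi_j(S)$.

Suppose next that $d_S=\infty$. If $\psi_t(S)<1$ for some $t$, independent blocks of $t$ slots would deliver the packet in finite mean time. Hence $\psi_t(S)=1$ for all $t$. By (3), $q(S)=0$ and $d_{S'}=\infty$ almost surely, so both sides of (15) vanish.

*Step 3: comparison.* Let $\delta_j=\max_S(F_j(S)-\Phi_j(S))^+$, which is finite. Since $\min\{1,\cdot\}$ is nondecreasing and 1-Lipschitz, (14) and (15) give
$$
\delta_j\le(1-p)\delta_j+p\,\delta_{j-1}.
$$
Thus $\delta_j\le\delta_{j-1}\le\dots\le\delta_{-1}=0$. ∎

## Appendix C: Proof of Lemma 2

Since $c(t)\le\Delta_k(t)$, the assumption gives $\sum_{t\le T}E[c(t)]=O(T)$. The age $c(t)$ rises by at most one per slot, so this sum is at least $(E[c(T)])^2/2$. Hence
$$
E[c(T)]=O(\sqrt T).\tag{16}
$$
In particular, every $\tau_n$ is almost surely finite, since otherwise $E[c(T)]$ would grow linearly.

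A sampler can reproduce the law of $c(\cdot)$ under $\pi$ by running $\pi$ on a privately simulated network. We can therefore choose horizons $T\to\infty$ along which $\frac1T\sum_{t<T}E[c(t)]$ converges to a limit of at least $c^*$. Put $m=\lfloor pT\rfloor$. Along a diagonal subsequence, define
$$
x_s(k)=\lim\frac1m\sum_{n\le m}P[r(\tau_n+s-1)=k],\qquad\phi_s(S)=\lim\frac1m\sum_{n\le m}P[D_S(n)\le s].
$$
Each $x_s$ is a probability vector, $\phi$ has the required monotonicity, and $\phi_0=0$.

Let $t=\tau_n+s-1$. If $D_S(n)\le s$, then either $r(t)\in S$, or $\Gamma_t(S)$ holds a version at least $n$ at the start of slot $t$. The event $\{\tau_n=i\}$ is decided before $G(i)$ is drawn. Thus $G(t)$ has its usual law and is independent of the set of nodes holding such a version at the start of slot $t$. A union bound, averaged over $n$, gives (11).

Fix an integer $L$. By (7),
$$
\sum_{t<T}\Delta_k(t)\ge\sum_{t<T}c(t)+\sum_{n\le m}\min\{D_k(n),L\}-L\cdot\#\{n\le m:\tau_n>T-L\}.
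$$
The last count equals $\big(m-\sum_{t<T-L}z(t)+c(T-L)\big)^+$. Its mean is $O(\sqrt T)$, by (16) and the variance of a binomial variable. Taking expectations, dividing by $T$ and passing to the limit gives
$$
J_k(\pi)\ge c^*+p\sum_{s<L}(1-\phi_s(k)).
$$
Letting $L\to\infty$ proves (12). ∎

## Appendix D: Proof of Lemma 3

*(a)* We need only consider sets with $d_S<\infty$. By (4),
$$
E[d_{S'}]+1=d_S+q(S)E[d_{S'}]\le(1+q(S))\,d_S .
$$
The partial sums $\hat d^{(n)}_S=\sum_{t<n}\hat\psi_t(S)$ satisfy
$$
\hat d^{(0)}_S=0,\qquad\hat d_S^{(n+1)}=1+\frac{E[\hat d^{(n)}_{S'}]}{1+q(S)}.
$$
Induction on $n$ gives $\hat d_S^{(n)}\le d_S+1$.

*(b)* Write $s(t)=\lceil t/2\rceil$ and
$$
\Psi_t(S)=\prod_{i=1}^t\Big(1+\frac{\phi_{s(i)}(S)}{s(i)}\Big)^{-1}.
$$

*Step 1: a product inequality.* For $\delta_1,\dots,\delta_{s-1}\in[0,1]$,
$$
\prod_{i=1}^{s-1}\Big(1-\frac{\delta_i}{i+1}\Big)\le1-\frac1s\sum_{i=1}^{s-1}\delta_i .\tag{17}
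$$
This is an equality for $s=1$. For the induction step, put $A=\sum_{i<s}\delta_i$. Since $1-\delta_s/(s+1)\ge s/(s+1)$,
$$
\Big(1-\frac As\Big)\Big(1-\frac{\delta_s}{s+1}\Big)\le1-\frac{A+\delta_s}{s+1}.
$$

*Step 2: $\hat\psi_t\le\Psi_t$.* This holds for $t=0$. Assume it for $t-1$, and let $s=s(t)$. Put $\delta_i=\phi_i(S')-\phi_i(S)\in[0,1]$, noting that $\delta_0=0$, and let
$$
\theta=\frac1s\sum_{i<s}E[\delta_i].
$$

Every factor of $\Psi_{t-1}(S')/\Psi_{t-1}(S)$ is at most one, and each index $1,\dots,s-1$ occurs among these factors. Keeping one factor for each index gives
$$
\frac{\Psi_{t-1}(S')}{\Psi_{t-1}(S)}\le\prod_{i=1}^{s-1}\frac{i+\phi_i(S)}{i+\phi_i(S')}\le\prod_{i=1}^{s-1}\Big(1-\frac{\delta_i}{i+1}\Big).
$$
By (17), $E[\Psi_{t-1}(S')]\le(1-\theta)\Psi_{t-1}(S)$.

On the other hand, (11) says that $\phi_i(S)-\phi_{i-1}(S)\le x_i(S)+E[\delta_{i-1}]$. Summing over $i\le s$ gives
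$$
\phi_s(S)/s\le y_t(S)+\theta .
$$
Combining these two bounds with (5),
$$
\hat\psi_t(S)\le\frac{1-\theta}{1+y_t(S)}\Psi_{t-1}(S)\le\frac{\Psi_{t-1}(S)}{1+y_t(S)+\theta}\le\Psi_t(S).
$$

*Step 3: summation.* We may assume that $\sum_s(1-\phi_s(S))$ is finite. It is then the mean of a positive integer variable $X$ with $P[X\le s]=\phi_s(S)$. The product $\Psi_t$ is log-convex, and hence convex, in the numbers $\phi_s(S)$. By Jensen's inequality,
$$
\Psi_t(S)\le E\bigg[\prod_{i=1}^t\Big(1+\frac{\mathbf 1\{X\le s(i)\}}{s(i)}\Big)^{-1}\bigg].
$$
Given $X=n$, the product equals one for $t<2n-2$. For $s\ge n$, it equals $n^2/s^2$ at $t=2s-2$, and $n^2/(s(s+1))$ at $t=2s-1$. Its sum over $t\ge0$ is therefore
$$
2n-2+\sum_{s\ge n}\frac{n^2}{s^2}+\sum_{s\ge n}\frac{n^2}{s(s+1)}\le2n-2+(n+1)+n<4n .
$$
Thus $\hat d_S(\mathbf y)\le4E[X]$. ∎

## Appendix E: Proof of Theorem 3

The two algorithms minimize, respectively,
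$$
U_1(q)=\frac pK\sum_k\hat d_k(q),\qquad U_2(\mathbf y,q)=\frac\rho K\sum_kg_k(\mathbf y)\Big(1+\frac{p\,\hat d_k(q)}\alpha\Big),
$$
where $g_k=\hat h_k/\rho$. By Proposition 1, the corresponding rules have $J\le\bar c(\sigma)+U_i$. By (9), Lemma 3(a) and (13),
$$
\inf U_1\le\min\{2J^*+1-p,\ p(K+1)\},\qquad\inf U_2\le\gamma J^*-c^*.\tag{18}
$$
Note that $g_k\ge1$ and $\hat d_k\ge1$, so additive errors in these quantities are also relative errors. Fix a small accuracy $\xi>0$.

*Convexity.* Let $S_0=\{k\}$, and obtain $S_{i+1}$ from $S_i$ by adding its in-neighbors in an independent gossip graph. Unrolling (5) gives
$$
\hat\psi_t(k)=E\bigg[\prod_{i=0}^{t-1}\big(1+y_{t-i}(S_i)\big)^{-1}\bigg].\tag{19}
$$
Each factor is log-convex in $\mathbf y$. Sums, averages and products of log-convex functions are log-convex. Hence $U_1$ and $U_2$ are convex. They remain convex when the series are truncated and the expectations are replaced by sample averages.

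*Truncation.* Mix $q$ with $u$, giving $u$ the weight $\xi/(K+1)$. By convexity, this increases each $\hat d_k$ by at most $\xi$. We may therefore require $q_k\ge\nu:=\xi/(K(K+1))$.

Next, set $y_t=u$ for $t>L:=\lceil K/\xi\rceil$. The terms of the series for $g_k$ are nonincreasing, so term $L$ is at most $g_k/L$. The new terms after it sum to at most $K$ times term $L$. Thus $g_k$ increases by a factor of at most $1+\xi$.

We are left with a polytope of dimension at most $K(L+1)$. On it, term $t>L$ of either series is at most $(1+\nu)^{-(t-L)}$. Cutting both series at a suitable index $H$, polynomial in $K$ and $1/\xi$, changes them by at most $\xi$.

*Sampling.* For one path $(S_i)$ in (19), each truncated series lies in $[1,H+1]$ and is $KH^2$-Lipschitz in the maximum norm. Take a net of the polytope with mesh $\xi/(3KH^2)$. The logarithm of its size is polynomial in $K$ and $1/\xi$. By Hoeffding's inequality and a union bound, polynomially many paths per node estimate all the truncated series within $\xi$, uniformly on the polytope, with probability at least $0.99$.

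*Optimization.* The empirical objective is an explicit convex rational function on a product of simplices. The ellipsoid method [17] minimizes it within a factor $1+\xi$ in polynomial time. Multiply the value found by $1+C\xi$, for a sufficiently large absolute constant $C$, and call the result $U$. Then $U$ bounds $U_i$ at the returned rule, and $U\le(1+O(\xi))\inf U_i$.

For (b), take $\xi$ to be a small multiple of $\min\{\varepsilon,1\}$. For (a), take it to be a small multiple of $1/(K+1)$, so that $U\le\inf U_1+p$. Both claims now follow from (18). ∎

## Appendix F: Proof of Theorem 4

We use the following form of Feige's theorem [15], [16, Proposition 3.2]. For each fixed $\eta\in(0,1/e)$, given a set system and an integer $\kappa\ge1$, it is NP-hard to distinguish between two cases:

- *Yes:* some $\kappa$ sets cover all elements.
- *No:* for every $s$, any $s$ sets leave a fraction at least $e^{-s/\kappa}-\eta$ of the elements uncovered.

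The cited statement covers $s\le C\kappa$ for any constant $C>1$. We take $C=\ln(1/\eta)$, beyond which the condition is vacuous. We may assume that every element lies in some set and that $\kappa$ is at most the number of sets.

*Construction.* Fix an integer $m\ge2$ and positive rational weights $w_1,\dots,w_m$ with sum one. Take $m$ disjoint copies of the set system.

For each set of each copy, create a *relay* node, and let $n_R$ be the number of relays. For each element of copy $i$, create $w_iR$ *terminal* nodes. In every slot, each relay sends to all terminals of its elements. There are no other links.

Put $Q=m\kappa+1$. Choose a polynomially bounded integer $R$ such that all $w_iR$ are integers and
$$
n_R/K\le\min\{\eta,\ 1/(Qn_R)\}.\tag{20}
$$

*Lower bound in the No case.* Define
$$
f(x)=\min\Big\{\sum_iw_ie^{-x_i}:x_i\ge0,\ \sum_ix_i\le x\Big\},\qquad I=\int_0^\infty f(x)\,dx .
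$$
The function $f$ is nonincreasing and at most $e^{-x/m}$, so $I$ is finite.

Consider any policy and any version $n$. In the $s$ slots starting at $\tau_n$, at most $s$ nodes are served. Replace each directly served terminal by a relay that covers it. We see that the informed terminals are covered by at most $s$ relays. On every sample path, a fraction at least $f(s/\kappa)-\eta$ of the terminals therefore has $D_k(n)>s$. Lemma 2 and (20) give
$$
J^*\ge(1-\eta)\,p\sum_{s\ge0}(f(s/\kappa)-\eta)^+\ge(1-\eta)\,p\kappa\int_0^\infty(f(x)-\eta)^+dx .
$$
By monotone convergence, we can fix $\eta$, depending only on the weights, so that
$$
J^*\ge p\kappa(I-1).\tag{21}
$$

*Part (a).* Take $w_i=1/m$. By convexity, $f(x)=e^{-x/m}$, so $I=m$.

In the Yes case, use the greedy sampler and cycles of $Q$ slots. The first $m\kappa$ slots of each cycle serve the covering relays in a fixed order. The last slot rotates through all relays.

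By (2), a terminal has $J_k\le p/\beta+p(Q+3)/2$, and a relay has $J_k\le p/\beta+pQn_R$. With (20), this gives
$$
J^*\le p\kappa\,(m/2+3+1/\beta).
$$
Choose the constant $m$ so that
$$
m-1>(2-\varepsilon)(m/2+3+1/\beta)+M/p .
$$
By (21), a number in the interval of part (a) then distinguishes Yes from No.

*Part (b).* Following [14], take $w_i=i^{-2}/\zeta$, where $\zeta=\sum_{i\le m}i^{-2}\in[1,2]$. Let $n\le m$ be a positive integer and let $x\le2n$. Using the Lagrange multiplier $n^{-2}$,
$$
\begin{aligned}
\zeta f(x)&\ge\sum_{i\le m}\min_{x_i\ge0}\Big(\frac{e^{-x_i}}{i^2}+\frac{x_i}{n^2}\Big)-\frac2n\\
&=\frac1{n^2}\sum_{i\le n}\Big(1+2\ln\frac ni\Big)+\sum_{n<i\le m}\frac1{i^2}-\frac2n\\
&\ge\frac2n-\frac{3+2\ln n}{n^2}-\frac1m .
\end{aligned}
$$
The last step uses $\ln n!\le n\ln n-n+1+\ln n$ and $\sum_{n<i\le m}i^{-2}\ge1/n-1/n^2-1/m$. Integrating over $[2n-2,2n]$ and summing over $n\le m$ gives $\zeta I\ge4\ln m-O(1)$. By (21), in the No case,
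$$
J^*\ge p\kappa\Big(\frac{4\ln m}\zeta-O(1)\Big).\tag{22}
$$

Fix a positive rational $\alpha'\le\min\{\alpha,1/m\}$, and set $p=\alpha'^2/(K+1)$. In the Yes case, use the greedy sampler and the restart rule $(\mathbf y,u,\alpha')$. Here $\mathbf y$ deterministically serves the covers of copies $1,\dots,m$ in order, and then all relays.

A terminal of copy $i$ has $d_k(\mathbf y)\le i\kappa+1$, and a relay has $d_k(\mathbf y)\le Qn_R$. By (20), the average of $d_k(\mathbf y)$ over the nodes is at most $\kappa(1+\ln m)/\zeta+2$. Proposition 1(b), (2) and (6) give
$$
J^*\le\frac p\beta+p\,\frac{1+\alpha'}{1-\alpha'}\Big(\frac{\kappa(1+\ln m)}\zeta+2\Big)\le p\kappa\Big(\frac{\ln m}\zeta+O(1)\Big).\tag{23}
$$
The implied constants in (22) and (23) depend at most on $\beta$. For a sufficiently large constant $m$, the bound in (22) exceeds $(4-\varepsilon)$ times the bound in (23) by more than $Mp$. A number in the interval of part (b) therefore distinguishes Yes from No. ∎
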